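# A Direct Proof of the Dichotomy for Learning Quantified Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantified formulas over a basis of relations are built with conjunction, constants and both quantifiers. Dalmau and Jeavons classified their learnability when the polymorphisms of the basis form a plain algebra. We prove this dichotomy without any classification of algebras or clones. The proof asks whether two vertices of one finite graph are connected. If they are not, the basis defines a switch, and networks of switches compute Boolean formulas. If they are, the connecting path yields an affine or a near-unanimity polymorphism. The only imported result is the cryptographic hardness of predicting Boolean formulas and circuits.

## 1 Introduction

How hard it is to learn a formula depends on the relations from which it is built. Dalmau [9] determined this dependence for quantified Boolean formulas, and Dalmau and Jeavons [10] set out to extend his classification to larger domains. We take as their main theorem the result that does so, the dichotomy for plain algebras [10, Theorem 13].

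Two routes to this theorem are known to us. The original one rests on Szendrei's classification of idempotent plain algebras [19], on the Boolean dichotomy, and on a theorem transferring learnability between bases. It applies when the *idempotent* polymorphisms form a plain algebra, which is more than the theorem assumes. For example, the monotone operations on a three-element chain form a plain algebra, but the idempotent ones do not.

The second route covers the full statement and can be assembled from later work. Chen and Valeriote [7] prove hardness in the absence of congruence modularity. Commutator theory [12] shows that a plain algebra in a congruence modular variety is affine or generates a congruence distributive variety. In the latter case a theorem of Barto [4] supplies a near-unanimity operation.

We follow the outline of the second route, but assume none of these results. The main simplification is to replace congruence modularity by connectivity in an explicit graph. Hardness, including the simulation of membership queries, then follows from one minimal choice, without the pentagons and lattice terms of [7]. A path in the same graph gives the required algebraic structure by direct calculation, without commutators. The last step is a condensed version of Barto's argument, given in full. Other borrowed ideas are credited where they are used.

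Section 2 fixes the notation. Section 3 treats the learnable cases, Section 4 the hard case, and Section 5 completes the proof. Section 6, which that proof does not need, derives the Boolean case, the dichotomy for minimal clones and the transfer theorem of [10].

## 2 Formulas and Learning Preliminaries

Let $D$ be a finite set with $|D|\ge2$, and let $\Gamma$ be a set of relations over $D$. The class $\exists\forall\text{-Form}_C(\Gamma)$ consists of the formulas built from relations of $\Gamma$, applied to variables and constants, using $\wedge$, $\exists$ and $\forall$. Omitting $\forall$ gives $\exists\text{-Form}_C(\Gamma)$, and omitting constants as well gives $\exists\text{-Form}(\Gamma)$. A formula represents the set of its satisfying assignments. A relation is *definable* if a formula of $\exists\text{-Form}_C(\Gamma)$ represents it.

A *clone* is a set of operations that contains the projections and is closed under composition. The *polymorphisms* of $\Gamma$ are the operations that preserve its relations coordinatewise. They form a clone $\mathrm{Pol}(\Gamma)$. An algebra is *plain* if it is simple and has no proper subuniverse with more than one element. An operation $f$ is

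- *idempotent* if $f(x,\dots,x)=x$;
- *near-unanimity* if it has arity at least three and returns $x$ whenever at most one argument differs from $x$ (a *majority* operation if the arity is three);
- *affine* if it is $x-y+z$ for some Abelian group on $D$.

We use the learning models of [10]: exact learning with improper equivalence queries [1], and prediction with membership queries [2]. A *pwm-reduction* translates concepts with polynomial growth in size. It translates examples in polynomial time, preserving their labels, and answers each membership query to the new concept in polynomial time with at most one query to the old one. Non-predictability passes along such reductions.

We allow dummy free variables. This does not affect predictability. If some relation of $\Gamma$ projects onto all of $D$, a dummy variable can be made to occur. Otherwise, membership queries around one positive example identify the dummy variables.

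**Theorem 1** [2] *(a) If inverting RSA, recognizing quadratic residues modulo a composite, or factoring Blum integers is intractable, then Boolean formulas are not polynomially predictable with membership queries. (b) If public key encryption secure against chosen ciphertext attack exists, the same conclusion holds for Boolean circuits.*

Finally, the tables of the $k$-ary polymorphisms form a definable relation (compare the indicator problem of [15]). Take a variable for each entry of the table of $f$. For each $R\in\Gamma$ and $r_1,\dots,r_k\in R$, write the atom saying that $f(r_1,\dots,r_k)\in R$. Finitely many of these atoms suffice, even for infinite $\Gamma$, since there are finitely many tables. Putting constants on the diagonal selects the idempotent polymorphisms. We call this the *table formula*.

## 3 Two Learnable Families

The algorithms below are standard. The first rests on the argument of Baker and Pixley [3], and the second is Gaussian elimination (compare [6]).

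**Theorem 2** *If $\mathrm{Pol}(\Gamma)$ contains a near-unanimity or an affine operation $\varphi$, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with improper equivalence queries.*

**Proof.** Since $\varphi$ is idempotent, it preserves every definable relation. A universal quantifier is a conjunction over the constants, so $\varphi$ preserves the target $R\subseteq D^n$. Both algorithms start with the empty hypothesis and keep it inside $R$, so all counterexamples are positive.

Let $\varphi$ be near-unanimity of arity $k$. Accept a tuple if, on each set of fewer than $k$ coordinates, it agrees with some counterexample. An accepted tuple agrees with a member of $R$ on every set $J$ of coordinates. Indeed, if $|J|\ge k$, omit $k$ different coordinates in turn and apply $\varphi$ to the members of $R$ given by induction. Each counterexample shows a new pattern on fewer than $k$ coordinates, so there are $O(n^{k-1})$ rounds.

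Let $\varphi$ be affine, and let $a$ be the first counterexample. Then $K=R-a$ is a subgroup of $D^n$. The *lead* of a nonzero tuple is the position and value of its first nonzero entry. Store elements of $K$ with distinct leads. To test $b$, start from $b-a$, repeatedly subtract the stored element with the same lead, and accept on reaching $0$. Each subtraction moves the lead to the right. A counterexample gets stuck at an element of $K$ with a new lead, which we store. This happens at most $n|D|$ times. ∎

## 4 A Non-learnability Result

Regard an idempotent binary operation as a tuple indexed by the pairs $(c,d)\in D^2$ with $c\ne d$. Write $x,y$ for the two binary projections.

**Definition 1** Given a clone $\mathcal C$, let $S$ consist of the triples
$$\big(\,t(x,y,x,y,x,y),\ \ t(x,y,x,y,y,x),\ \ t(x,x,y,y,y,y)\,\big),$$
where $t\in\mathcal C$ is idempotent. For each *label* $z$, put $S_z=\{(u,v):(u,v,z)\in S\}$. The clone is *linked* if there is a path from $x$ to $y$ in the graph $S_x$.

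Exchanging the last two arguments of $t$ shows that every $S_z$ is symmetric. Taking projections for $t$ shows that $S_x$ and $S_y$ have loops at $x$ and $y$, and that $(x,y)\in S_y$. For $\mathcal C=\mathrm{Pol}(\Gamma)$ the relation $S$ is definable, since its coordinates are distinct off-diagonal entries of the table of $t$.

**Theorem 3** *If $\mathrm{Pol}(\Gamma)$ is not linked, then Boolean formulas pwm-reduce to $\exists\text{-Form}_C(\Gamma)$.*

**Proof.** *The switch.* Let $X$ be the component of $x$ in $S_x$. A pair *crosses* if exactly one of its members is in $X$. Choose a minimal definable set $U$ of vertices such that

1. $S_x$ is reflexive on $U$, and
2. some $S_z$ is reflexive on $U$ and has a crossing edge within $U$.

Such sets exist, for example $\{u:S(u,u,x)\wedge S(u,u,y)\}$. Call a label $z$ *valid* if $S_z$ is reflexive on $U$.

Suppose that $z$ is valid and that $S_z$ has a crossing edge $(u,v)$ within $U$. The $S_z$-neighbours of $u$ in $U$ form a definable set containing $u$ and $v$. By minimality this set is $U$, and the same holds for $v$. Every $w\in U$ is therefore on a crossing edge, with $u$ or with $v$, so $w$ too is adjacent to all of $U$.

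Thus each valid label $z$ is either *true*, meaning that $U^2\subseteq S_z$, or *false*, meaning that $S_z$ has no crossing edge within $U$. The label $x$ is false, and some label is true by condition 2.

*Networks of switches.* For a monotone Boolean formula $\psi(p_1,\dots,p_m)$, define $\Phi_\psi(u,v)$, with further free tuples of variables $z_1,\dots,z_m$, by
$$\begin{aligned}
\Phi_{p_i}(u,v)&=S(u,v,z_i),\\
\Phi_{\psi\wedge\chi}(u,v)&=\Phi_\psi(u,v)\wedge\Phi_\chi(u,v),\\
\Phi_{\psi\vee\chi}(u,v)&=\exists w\,\big(U(w)\wedge\Phi_\psi(u,w)\wedge\Phi_\chi(w,v)\big).
\end{aligned}$$
Let the $z_i$ be valid, and give $p_i$ the truth value of $z_i$. By induction, the relation that $\Phi_\psi$ defines on $U$ is $U^2$ if $\psi$ is true, and is reflexive with no crossing pair if $\psi$ is false. Fix a crossing pair $a,b\in U$. The formula
$$\Phi_\psi(a,b)\ \wedge\ \bigwedge_{i\le m}\ \bigwedge_{u\in U}S(u,u,z_i)$$
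has size $O(|\psi|+m)$. It holds exactly when all the labels are valid and their truth values satisfy $\psi$. Examples are translated using one fixed true label and one fixed false label. A membership query containing an invalid label is answered "no", and any other becomes a query to $\psi$.

*Negations.* These are removed by the usual doubling of variables. Given a Boolean formula $\phi$, push its negations to the variables and replace each $\neg p_i$ by a new variable $p_i'$, obtaining $\phi^+$. Put
$$\psi=\bigwedge_i(p_i\vee p_i')\ \wedge\ \Big(\phi^+\vee\bigvee_i(p_i\wedge p_i')\Big).$$
Translate examples by setting $p_i'=\neg p_i$. A query to $\psi$ has answer "no" if some pair $(p_i,p_i')$ is $(0,0)$. Failing that, it has answer "yes" if some pair is $(1,1)$. Any other query is a query to $\phi$. ∎

## 5 Plain Algebras

**Theorem 4** *(Dichotomy for plain algebras [10, Theorem 13]) Let $\Gamma$ be finite and let $(D;\mathrm{Pol}(\Gamma))$ be plain. If $\Gamma$ has a near-unanimity or an affine polymorphism, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with improper equivalence queries. If it has neither, then under any of the assumptions of Theorem 1(a), $\exists\text{-Form}_C(\Gamma)$ is not polynomially predictable with membership queries.*

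By Theorems 1–3, it suffices to find one of the two operations when $\mathrm{Pol}(\Gamma)$ is linked. We do this in two steps, passing through the following notion.

**Definition 2** [16] Ternary operations $d_0,\dots,d_m$ are *Jónsson operations* if $d_0$ and $d_m$ are the first and third projections, $d_i(x,y,x)=x$ for all $i$, and each consecutive pair satisfies
$$d_i(x,x,y)=d_{i+1}(x,x,y)\quad\text{or}\quad d_i(x,y,y)=d_{i+1}(x,y,y).$$

The pairs $\{d_i(a,a,b),d_i(a,b,b)\}$ then connect $a$ to $b$. We call them the *zigzag* from $a$ to $b$.

### 5.1 Affine or Jónsson Operations

The calculations here adapt classical ones to Definition 1: the modular law and tolerances [11, 8], and the difference term [13, 14].

Let $\mathcal C$ be linked, and fix a path from $x$ to $y$ in $S_x$. Each of its edges comes from some $t\in\mathcal C$ with $t(x,x,y,y,y,y)=x$. Let $\mathcal C_3$ be the algebra of ternary members of $\mathcal C$, on which $\mathcal C$ acts pointwise. A *tolerance* is a reflexive symmetric relation preserved by $\mathcal C$. Its transitive closure, denoted by $*$, is a congruence.

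**Lemma 1** *If $\alpha,\beta,\gamma$ are congruences of $\mathcal C_3$ and $\gamma\subseteq\alpha$, then $\alpha\wedge(\beta\vee\gamma)=(\alpha\wedge\beta)\vee\gamma$.*

**Proof.** Let $T$ be a tolerance, and suppose that $a\,T\,c\,T\,b$ and $a\,\alpha\,b$. For an edge $(g,h)$ of the path, coming from $t$, we have
$$g(a,b)\ \ T\ \ t(a,b,c,c,c,c)\ \ T\ \ h(a,b).$$
Replacing $b$ by $a$ shows that all three elements are $\alpha$-related to $a$. Following the path, we get $\alpha\cap T^2\subseteq(\alpha\cap T)^*$. Applying this also to $T^2,T^4,\dots$ gives $\alpha\cap T^*\subseteq(\alpha\cap T)^*$.

Now take $T=\gamma\circ\beta\circ\gamma$, for which $T^*=\beta\vee\gamma$ and $\alpha\cap T=\gamma\circ(\alpha\cap\beta)\circ\gamma$. This gives one inclusion, and the other is trivial. ∎

**Proposition 1** *If $\mathcal C$ is linked and $(D;\mathcal C)$ is plain, then $\mathcal C$ contains an affine operation or Jónsson operations.*

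**Proof.** Consider the law
$$\alpha\wedge(\beta\vee\gamma)=(\alpha\wedge\beta)\vee(\alpha\wedge\gamma),\tag{1}$$
where $\beta,\gamma$ are congruences of $\mathcal C_3$, and $\alpha$ is the kernel of the evaluation $\pi:\mathcal C_3\to D$ at some point of $D^3$.

Suppose that (1) always holds. Let $\beta$ be agreement at all points $(c,c,d)$, and let $\gamma$ be agreement at all points $(c,d,d)$. The first and third projections are related by $\beta\vee\gamma$, through the second. They also agree at every point $(c,d,c)$. Apply (1) for each such point in turn, replacing $\beta,\gamma$ by $\alpha\wedge\beta,\alpha\wedge\gamma$. A chain connecting the two projections in the final join is a sequence of Jónsson operations.

Suppose now that (1) fails for $\alpha,\beta,\gamma$. By Lemma 1, neither $\beta$ nor $\gamma$ is contained in $\alpha$. So $\pi$ is not constant. By plainness, $\pi$ is onto and $\alpha$ is a maximal congruence.

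Moreover, $\mu=\beta\wedge\gamma$ is contained in $\alpha$. Otherwise $\alpha\vee\mu$ is total, and Lemma 1 gives $\beta=(\alpha\wedge\beta)\vee\mu$ and $\gamma=(\alpha\wedge\gamma)\vee\mu$. If $\delta$ is the right side of (1), the left side is then $\alpha\wedge(\mu\vee\delta)=(\alpha\wedge\mu)\vee\delta=\delta$, a contradiction.

*A cancellation rule.* The images $\rho=\pi(\beta)$ and $\sigma=\pi(\gamma)$ are tolerances on $D$ other than equality, so $\rho^*=\sigma^*=D^2$. We claim that for all $f\in\mathcal C$, all $a,b\in D$, and all entrywise $\rho$-related tuples $\mathbf c,\mathbf c'$,
$$f(a,\mathbf c)=f(a,\mathbf c')\ \Longrightarrow\ f(b,\mathbf c)=f(b,\mathbf c').\tag{2}$$
It suffices to treat $a\,\sigma\,b$. Lift $(a,b)$ to a pair in $\gamma$ and each $(c_i,c_i')$ to a pair in $\beta$, keeping the same names. Then
$$f(b,\mathbf c)\ \ \gamma\ \ f(a,\mathbf c)\ \ (\alpha\wedge\beta)\ \ f(a,\mathbf c')\ \ \gamma\ \ f(b,\mathbf c').$$
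The two ends are related by $\beta\wedge(\gamma\vee(\alpha\wedge\beta))=\mu\vee(\alpha\wedge\beta)\subseteq\alpha$. This proves (2).

*Subtraction.* Insert $t(x,y,x,y,y,y)$ in the middle of each edge of the path. Consecutive vertices now have the form $g=t(x,y,\mathbf w)$ and $h=t(x,y,\mathbf w')$, where $\mathbf w,\mathbf w'\in\{x,y\}^4$ differ in one place $j$. For each vertex $g$ we construct $p\in\mathcal C$ such that
$$p(u,y,y)=u,\qquad p(a,a,b)=g(a,b)\ \text{ whenever } a\,\rho\,b.$$
For $g=x$ take the first projection. Given $p$ for $g$, let $s=w_j$ and $s'=w_j'$, and put
$$p'(u,x,y)=t\big(p(u,x,y),\,p(u,x,y),\,s,\dots,s',\dots,s\big),$$
with $s'$ in the $j$th of the last four places. Clearly $p'(u,y,y)=u$.

Now substitute $x=a$ and $y=b$, where $a\,\rho\,b$, and let $e=g(a,b)$. By idempotence, $a,b,e$ are pairwise $\rho$-related. We have $t(e,e,s,s,s,s)=e=t(a,b,\mathbf w)$. By (2) we may change $s$ to $s'$ in place $j$ on both sides. This gives $p'(a,a,b)=h(a,b)$, so $p'$ serves for $h$.

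At the end of the path we have $p(a,a,b)=b$ whenever $a\,\rho\,b$. If $a\,\rho\,b\,\rho\,c$, then $a=p(a,b,b)\ \rho\ p(b,b,c)=c$. Hence $\rho=\rho^*=D^2$, and both (2) and $p(a,a,b)=b$ hold without restriction.

*The group.* Put $\tau_{bc}(a)=p(a,b,c)$, so that $\tau_{bb}$ is the identity and $\tau_{bc}(b)=c$. A composite of such maps that fixes one point fixes every point: use (2) to compare it with the composite in which all subscripts are equal. In particular $\tau_{cb}$ inverts $\tau_{bc}$, and these maps generate a group acting regularly on $D$. So $D$ carries a group structure with $p(a,b,c)=ab^{-1}c$. Finally, $c^{-1}ac=p(p(1,c,a),1,c)$ is independent of $c$ when $a=1$, hence for every $a$ by (2). The group is Abelian and $p$ is affine. ∎

### 5.2 Near-unanimity Operations

The result and the strategy of this subsection are Barto's [4]. The proof of Lemma 2 follows [17, Theorem 2.1].

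Fix Jónsson operations $d_i$. Write $B\lhd B'$, and call $B$ an *ideal* of $B'$, if $B\subseteq B'$, every $d_i$ preserves $B'$, and $d_i(B,B',B)\subseteq B$ for all $i$. Singletons are ideals, and so are intersections of ideals. We write $BQ$ for the image of a set under a binary relation, and $PQ$ for the composite of two relations. Applying $d_i$ to the intermediate elements shows that $B\lhd B'$, $P\lhd P'$ and $Q\lhd Q'$ imply $BQ\lhd B'Q'$ and $PQ\lhd P'Q'$.

**Lemma 2** *Let $Q\lhd Q'$ be binary relations on $D^r$, and let $F,G\subseteq D^r$. Suppose that $FQ=F$, that every element of $G$ has a $Q$-successor in $G$, and that some $Q'$-walk leads from $F$ to $G$. Then $F$ meets $G$.*

**Proof.** Prolong the walk along $Q$, backwards within $F$ and forwards within $G$, until its ends $a,b$ lie on $Q$-cycles and its length $k$ is a positive multiple of both cycle lengths. Replace $Q,Q'$ by their $k$th powers. Now $a$ and $b$ belong to
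$$V=\{u:(u,u)\in Q,\ (u,b)\in Q'\}.$$
Write $u\le v$ if $v$ is $Q$-reachable from $u$. Since $F$ is upward closed, we may take $a$ to be maximal in $V$ for this preorder.

Let $w\in V$ and $(a,w)\in Q'$. Since $Q\lhd Q'$,
$$d_i(a,a,w)\le d_i(a,w,w)\quad\text{for all } i.\tag{3}$$
If $w\le a$, applying $d_i(a,\cdot,w)$ to a walk from $w$ to $a$ gives the reverse inequalities, so the zigzag yields $a\le w$. If $a\le w$, maximality yields $w\le a$. Thus any such $w$ that is comparable with $a$ is equivalent to $a$.

By idempotence, every vertex $w$ of the zigzag from $a$ to $b$ satisfies $w\in V$ and $(a,w)\in Q'$. Consecutive vertices are comparable, by (3) with $w=b$. So all of them are equivalent to $a$, and $b\in F$. ∎

**Proposition 2** *If $\Gamma$ is finite and $\mathrm{Pol}(\Gamma)$ contains Jónsson operations, then it contains a near-unanimity operation.*

**Proof.** Let $r\ge1$ bound the arities in $\Gamma$. Let $q$ be the number of ordered pairs of subsets of $D^r$, and put $N=2^q+1$. A *window* is a list $v=(s_1,\dots,s_r)$ of points of $D^N$, and $f(v)$ stands for $(f(s_1),\dots,f(s_r))$. With $f$ ranging over the $N$-ary polymorphisms, put
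$$R_v=\{f(v)\},\qquad R_{vw}=\{(f(v),f(w))\}.$$
A *system* is a family of nonempty ideals $P_v\lhd R_v$ such that $P_w\subseteq P_vR_{vw}$ for all windows $v,w$. We find a system that enforces near-unanimity, and then shrink it to a single operation.

*Step 1: finding a system.* For each $s\in D^N$ with at least $N-1$ entries equal to $c$, take as an *axiom* the pair $(v,\{(c,\dots,c)\})$, where $v=(s,\dots,s)$. Derive further pairs by two rules:

- *move:* from $(v,B)$ derive $(w,BR_{vw})$;
- *meet:* from $(v,B)$ and $(v,C)$ derive $(v,B\cap C)$.

Every set derived at $v$ is an ideal of $R_v$. If the empty set cannot be derived, the least sets derived at the various windows form a system.

Suppose that it can, and take a derivation tree with the fewest leaves. Say that $f$ satisfies $(v,B)$ if $f(v)\in B$. A polymorphism satisfying the premises of a rule satisfies its conclusion, so each of the $N$ projections violates some leaf. Each axiom is violated by at most one projection. Hence there are at least $N$ leaves, and some branch contains more than $q$ meets.

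Let $F_0,\dots,F_L=\emptyset$ be the sets along this branch, from leaf to root. Then $F_i=F_{i-1}Q_i$, with $Q_i\lhd Q_i'$ defined as follows. For a move, $Q_i=Q_i'=R_{vw}$. For a meet with $(v,C)$, the relations $Q_i$ and $Q_i'$ are the identities on $C$ and on $R_v$. Let $G_i$ be the domain of $Q_{i+1}\cdots Q_L$, with $G_L=D^r$. Since $F_L$ is empty, $F_i\cap G_i=\emptyset$.

Two meet steps $i<j$ have the same pair $(F_i,G_i)=(F_j,G_j)=(F,G)$. Put $Q=Q_{i+1}\cdots Q_j$ and $Q'=Q'_{i+1}\cdots Q'_j$. Then $FQ=F$, and every element of $G$ has a $Q$-successor in $G$. Omitting the meets among steps $i+1,\dots,j$ gives a derivation with fewer leaves, whose result must be nonempty. This says that $FQ'$ meets $G$. By Lemma 2, $F$ meets $G$, a contradiction.

*Step 2: shrinking it.* Take a minimal system $(P_v)$ contained in the one just found. Put $P_{vw}=R_{vw}\cap(P_v\times P_w)$, so that $P_{vw}\lhd R_{vw}$ and $P_vP_{vw}=P_w$. Suppose that some $P_v$ is not a singleton.

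Form a digraph whose nodes are the pairs $(v,B)$ with $B\lhd R_v$ and $\emptyset\ne B\subsetneq P_v$. Draw an arc from $(v,B)$ to $(w,BP_{vw})$ whenever $BP_{vw}\neq P_w$. Let $K$ be a strongly connected component that no arc leaves. We claim that each window occurs in at most one node of $K$.

Let $(v,B)$ and $(v,C)$ lie in $K$. Take a closed walk from $(v,B)$ through $(v,C)$, with windows $v=v_0,\dots,v_k=v$, and put
$$Q=P_{v_0v_1}\cdots P_{v_{k-1}v_k},\qquad Q'=R_{v_0v_1}\cdots R_{v_{k-1}v_k}.$$
Then $Q\lhd Q'$ and $BQ=B$. Let $\theta$ be the equivalence relation on $N$-ary polymorphisms generated by agreement on some $v_i$. It has two properties.

- If an initial part of the product $Q'$ relates $f(v_0)$ to $g(v_i)$, then $f\,\theta\,g$. This is immediate from the definition of $R_{vw}$.
- If $f\,\theta\,g$, then a $Q'$-walk leads from $f(v)$ to $g(v)$. Indeed, when $f(v_i)=g(v_i)$, the sequence $f(v_0),\dots,f(v_i),g(v_{i+1}),\dots,g(v_k)$ shows that $(f(v),g(v))\in Q'$.

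Let $c\in C$. As $P_vQ=P_v$, walking backwards from $c$ gives a $Q$-cycle $G$ from which $c$ is $Q$-reachable. Also, an initial part of $Q$ relates some $b\in B$ to $c$. By the first property, $b$, $c$ and the elements of $G$ are values at $v$ of $\theta$-equivalent polymorphisms. By the second, a $Q'$-walk leads from $B$ to $G$. Lemma 2 shows that $B$ meets $G$, and then $BQ=B$ gives $c\in B$. So $C\subseteq B$, and the claim follows by symmetry.

Put $P_v'=B$ if $(v,B)\in K$, and $P'_v=P_v$ if $v$ does not occur in $K$. Since no arc leaves $K$, each $P_v'P_{vw}$ equals $P_w$ or $P_w'$. So $(P_v')$ is a smaller system, a contradiction.

*Step 3: reading off the operation.* We now have $P_v=\{p_v\}$ and $(p_v,p_w)\in R_{vw}$ for all $v,w$. Thus any two windows assign the same value to a common point, and there is an operation $f$ with $f(v)=p_v$ for all $v$. On any $r$ points, $f$ agrees with some polymorphism, so $f$ preserves $\Gamma$. It satisfies the axioms, so it is a near-unanimity operation. ∎

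**Proof of Theorem 4.** The positive part is Theorem 2. If $\Gamma$ has neither operation, Propositions 1 and 2 show that $\mathrm{Pol}(\Gamma)$ is not linked, and Theorems 3 and 1(a) apply. ∎

## 6 Further Consequences

### 6.1 The Idempotent and Boolean Cases

The Boolean dichotomy is stated in [10] under the more general assumption of Theorem 1(b). That assumption suffices here too, wherever the original argument for Theorem 4 applies.

**Theorem 5** *Suppose that the idempotent polymorphisms of $\Gamma$ form a plain algebra, as they always do when $|D|=2$. If $\mathrm{Pol}(\Gamma)$ is not linked, then Boolean circuits pwm-reduce to $\exists\text{-Form}_C(\Gamma)$.*

**Proof.** A definable subset of $D$ with two elements is now all of $D$. In the proof of Theorem 3, choose a coordinate $i$ that is not constant on $U$. By minimality of $U$, the value $u_i$ determines whether $u\in U$ lies in $X$. Likewise, choose a minimal definable set $L$ of valid labels containing both truth values, and a coordinate $j$ that is not constant on $L$. Then $z_j$ determines the truth value of $z\in L$. Both coordinates take every value in $D$. Put
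$$T=\{(u_i,v_i,z_j):(u,v,z)\in S,\ u,v\in U,\ z\in L\}.$$
For a true value $c$, the graph $T_c$ is $D^2$. For a false value it is reflexive and its neighbourhoods are proper definable subsets, so it is equality. The true values form a nonempty proper definable set, say $\{0\}$. Thus $T(u,v,z)$ says "$u=v$ or $z=0$".

Fix an element $1\ne0$. Given a monotone circuit, write $T(g,1,h)\wedge T(g,1,k)$ for each gate $g=h\wedge k$, and $\exists w\,(T(g,w,h)\wedge T(w,1,k))$ for each gate $g=h\vee k$. Replace the output gate by $0$ and quantify the other gates existentially. Read an input as true if it equals $0$. By induction, only true gates can receive $0$. Conversely, giving $0$ to the true gates and $1$ to the false ones satisfies every gate constraint. So the formula computes the circuit. Negations are removed as in Theorem 3. ∎

### 6.2 Minimal Clones

A clone is *minimal* if it contains a non-projection and is generated by each of its non-projections. The next proof needs no classification of such clones. It uses the lifting of absorption identities (see [18]) and a relation familiar from Bulatov's work [5].

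**Theorem 6** *([10, Theorem 10]) Let $\mathrm{Pol}(\Gamma)$ be minimal. If it contains a majority or an affine operation, then $\exists\forall\text{-Form}_C(\Gamma)$ is polynomially learnable with improper equivalence queries. Otherwise Boolean formulas pwm-reduce to $\exists\text{-Form}_C(\Gamma)$.*

**Proof.** By Theorems 2 and 3, it suffices to find one of these operations when $\mathcal C=\mathrm{Pol}(\Gamma)$ is linked. The clone of projections and the clone of a two-element semilattice are not linked, since in them $t(x,x,y,y,y,y)=x$ forces $t$ to ignore its last four arguments. So $\mathcal C$ contains an idempotent non-projection, and hence is idempotent.

If a non-projection $f\in\mathcal C$ preserves a set $B$ with $|B|\ge2$, then $f|_B$ generates the linked clone $\mathcal C|_B$. So $f|_B$ is neither a projection nor a two-element semilattice operation. In particular, an identity "term = variable" that holds on such a set $B$ holds on $D$.

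Let $B$ be a minimal subuniverse with $|B|\geq2$. It is plain, because congruence classes are subuniverses. Apply Proposition 1 to $\mathcal C|_B$.

Suppose that $p\in\mathcal C$ is affine on $B$, and put $\tau_{bc}=p(\cdot,b,c)$. The identities $\tau_{bc}(b)=c$, $\tau_{cb}\tau_{bc}=\mathrm{id}$ and $\tau_{ed}\tau_{cb}\tau_{de}\tau_{bc}=\mathrm{id}$ lift to $D$. So these maps generate a transitive Abelian, hence regular, group, and $p$ is affine on $D$.

Suppose instead that $\mathcal C|_B$ has Jónsson operations, and fix $a\neq b$ in $B$. In a symmetric subuniverse of $B^2$ containing $(a,b)$, every neighbourhood is a singleton or $B$. If all are singletons, it is the graph of an automorphism exchanging $a$ and $b$. Otherwise some $e$ is adjacent to everything. Then there is a loop at $b$ if $e=b$, and a loop at $a$ if $e\ne b$, since $a$ then has two neighbours.

Apply this first to the subuniverse generated by $(a,b)$ and $(b,a)$. A loop at $a$ or $b$ would give a semilattice operation on $\{a,b\}$, so an automorphism exchanges $a$ and $b$. Apply it next to
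$$\{(f(a,a,b),f(b,a,a)):f\in\mathcal C,\ f(a,b,a)=a\}.$$
If this were the graph of an automorphism, we would have $d_i(a,a,b)=d_i(a,b,b)$ for all $i$, and hence $a=b$. So some $f$ has $f(a,b,a)=a$ and $f(a,a,b)=f(b,a,a)\in\{a,b\}$. By the automorphism, $f$ preserves $\{a,b\}$, and either $f$ or $f(x,f(x,y,z),z)$ is a majority operation there. The majority identities lift to $D$. ∎

### 6.3 Polymorphisms Determine Predictability

None of the proofs above uses the transfer theorem of [10]. For completeness we derive it from the table formula. The idea of finding equalities from examples is taken from [10].

**Theorem 7** *([10, Theorem 9]) Let $\Gamma_0$ be finite and preserved by every polymorphism of $\Gamma$. If $\exists\text{-Form}(\Gamma)$ is polynomially predictable with membership queries, then so is $\exists\text{-Form}(\Gamma_0)$. The same holds for $\exists\text{-Form}_C$ and $\exists\forall\text{-Form}_C$, assuming only that the idempotent polymorphisms of $\Gamma$ preserve $\Gamma_0$.*

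**Proof.** A nonempty relation $\{r_1,\dots,r_k\}\in\Gamma_0$ is the set of all $f(r_1,\dots,r_k)$, where $f$ is an (idempotent) polymorphism of $\Gamma$. So the table formula defines it from $\Gamma$ and equality. A nonempty target in $n$ variables therefore has a prenex formula of linear size over $\Gamma$ and equality. If an equality between distinct terms involves a bound variable, its innermost variable must be existential, and we remove it by substitution.

Draw $M$ examples. Let $E$ be the set of equalities between free variables, and constants if allowed, that hold in all the positive ones. Predict $0$ if there is no positive example or if the test point violates $E$. This is wrong only if, among all $M+1$ points, the test point is the sole positive one or the sole positive one violating some equality. By symmetry, this has probability at most $(n+|D|)^2/(M+1)$. Choose $M$ to make it at most $\epsilon/2$.

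The remaining equalities of the formula belong to $E$. Identifying terms according to $E$ thus gives a formula over $\Gamma$ that agrees with the target on the solutions of $E$. Run the given predictor on it with error $\epsilon/2$, replacing each example that violates $E$ by a fixed positive one. Its membership queries are queries to the target. ∎
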